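\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{QuotaCacher: Asymptotically Optimal Mobility-Aware Content Caching with Few Rounds of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caches at small-cell base stations (small-BSs) relieve the backhaul, but overlapping cells must avoid storing the same contents. In the {\em MobiCacher} algorithm of Guan et al., each small-BS decides alone, and the approximation ratio is $F$, the largest number of small-BSs that a user senses at once. We study the same problem when neighboring small-BSs may exchange $r$ rounds of messages and use randomness. For expected utility, we prove that the best possible ratio is
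\[
(1+o(1))\,\frac{F^{1/(2r+2)}}{2\sqrt{r+1}}\qquad(F\to\infty).
\]
This holds for every fixed $r$, and uniformly for $r+1\le(1-\delta)\ln F/\ln\ln F$ with $\delta>0$ fixed. An algorithm termed {\em QuotaCacher} attains this ratio, and the lower bound holds even with unlimited messages and computation. The range of $r$ is sharp: $(1+\delta)\ln F/\ln\ln F$ rounds give a constant ratio. In $O(\eps^{-1}\log F/\log\log F+\eps^{-5})$ rounds, {\em QuotaCacher} comes within a factor $1-\eps$ of the guarantee $1-(1-1/F)^F$ of centralized pipage rounding, whatever the size of the network.
\end{abstract}

\section{Introduction}

Dense layers of small-cell base stations (small-BSs) add radio capacity to a cellular network, but their backhaul links are often slow. Storing contents at the small-BSs takes load off these links. What a small-BS should store depends on which mobile users (MUs) will visit it and on what they can obtain from other cells in range.

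Guan, Xiao, Feng, Shen and Cimini \cite{guan} formulated this as the mobility-aware content caching problem. Their algorithm, {\em MobiCacher}, lets every small-BS solve a small sub-problem about its own visitors. Their main theorem bounds its approximation ratio by $F$, the largest number of small-BSs sensed by an MU at one time. At the other extreme, a planner who collects the whole instance and solves a linear program obtains a fraction
\[
\alpha_F=1-(1-1/F)^F\ge 1-1/e
\]
of the optimum \cite{femto,pipage}. The first method degrades as the network becomes denser. The second gives up the decomposition by small-BS.

This paper keeps the decomposition and determines how far the factor $F$ can be lowered. Let $\rho(F,r)$ be the best ratio, in expectation, of a randomized algorithm in which neighboring small-BSs communicate for $r$ rounds. We prove three results.
\begin{itemize}
\item For fixed $\delta\in(0,1)$ and $r+1\le(1-\delta)\ln F/\ln\ln F$, we have $\rho(F,r)\sim F^{1/(2r+2)}/(2\sqrt{r+1})$ as $F\to\infty$. One round thus lowers $F$ to about $F^{1/4}/(2\sqrt2)$, and three rounds to about $F^{1/8}/4$.
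\item For fixed $c>1$ and $r+1\ge c\ln F/\ln\ln F$, the ratio is bounded by a constant depending only on $c$.
\item A fraction $(1-\eps)\alpha_F$ of the optimum is reached in $O(\eps^{-1}\log F/\log\log F+\eps^{-5})$ rounds. For fixed $\eps$, this order is optimal.
\end{itemize}
The upper bounds hold for all preferences, trajectories and cache capacities. The first result improves on $F$ only when $F$ is large, while the third improves on it for every $F\ge2$ once $\eps$ is small. We do not improve the centralized constant $\alpha_F$.

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:motivation} gives a small example. Sec.~\ref{sec:problem} fixes the model. Sec.~\ref{sec:solution} presents and analyzes {\em QuotaCacher}. Sec.~\ref{sec:limits} proves the matching lower bound, and Sec.~\ref{sec:summary} concludes.

\section{Related Work\label{sec:related}}

Shanmugam et al. \cite{femto} gave a greedy $2$-approximation for caching with stationary users. They also obtained the fraction $\alpha_F$ by the pipage rounding of \cite{pipage}. Both arguments carry over to mobile users, because the utility is still a weighted coverage function, but both algorithms are centralized. Distributed methods include best-response updates \cite{avra} and continuous greedy with consensus \cite{robey}. These works study the outcome of many iterations, whereas we ask what a given number of rounds can achieve.

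The closest work is that of Kuhn, Moscibroda and Wattenhofer \cite{kmw}. For matching and vertex cover in graphs of degree $\Delta$, they showed that $h$ hops of information force a ratio $\Omega(\Delta^{1/(h+1)}/h)$ and allow a ratio $O(\Delta^{c/h})$ for some constant $c$. Bipartite matching is a special case of caching, and $h=2r+1$ already suggests our exponent. Our lower bound uses their method of indistinguishable views in lifts of large girth, with a different construction that replaces the divisor of order $r$ by $2\sqrt{r+1}$. We know of no earlier algorithm for weighted coverage that attains this exponent, or the leading constant.

For vertex cover and matching, constant ratios are achievable in $O(\log\Delta/\log\log\Delta)$ rounds \cite{bcs,bcgs}, and we borrow the idea of taking very large multiplicative steps. These algorithms do not handle a decision that serves many users at once. Distributed solvers for general packing and covering programs have round bounds at least logarithmic in the degrees; see \cite{low} and its references. Assadi and Khanna \cite{ak} proved round trade-offs for maximum coverage in another model, with a coordinator and limited message length.

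Several tools in our algorithm are known. Its proportional updates resemble those of \cite{cover,wz,azm}. The proof of Theorem~\ref{thm:long} combines a mistake bound in the style of Winnow \cite{winnow} with online gradient descent \cite{ogd}. The final sampling step is the one used for caches in \cite{bg}.

\section{Motivation\label{sec:motivation}}

Take one time slot and two small-BSs, each able to hold one of the objects O$_1$ and O$_2$. MU$_1$ senses both small-BSs. One further user, either MU$_2$ or MU$_3$, senses only BS$_2$. Table~\ref{tab:example} gives the cost saved when a user finds an object in a cache.

\begin{table}[h]
\centering
\caption{Normalized costs in the example\label{tab:example}}
\begin{tabular}{c|ccc}
 & MU$_1$ & MU$_2$ & MU$_3$\\\hline
O$_1$ & 8 & 4 & 0\\
O$_2$ & 7 & 0 & 4
\end{tabular}
\end{table}

If the visitor is MU$_2$, {\em MobiCacher} stores O$_1$ twice and saves $12$. Storing O$_2$ at BS$_1$ instead saves $19$. If the visitor is MU$_3$, a saving of $19$ requires O$_1$ at BS$_1$. Since BS$_1$ has the same data in both cases, it needs a message to choose correctly. In a larger network the choice of BS$_2$ depends in turn on its other neighbors, so further rounds keep helping.

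The factor $F$ cannot be reduced by a better analysis of {\em MobiCacher}. Suppose that one MU senses $F$ unit caches and values $F$ objects almost equally. Every cache then stores the slightly preferred object, and the ratio approaches $F$.

\section{Mobility-Aware Content Caching with Limited Communication\label{sec:problem}}

\subsection{Assumptions}

\begin{itemize}
\item As in \cite{guan}, time is slotted, contents have equal size, and preferences and trajectories are given. Caches are filled once. No geometry is imposed on the cells.
\item Each small-BS knows the bound $F\ge2$ and its own capacity. For each visit of an MU to its cell, it knows the MU, the slot, the MU's preferences, and the identifiers of the small-BSs that the MU senses in that slot.
\item Two small-BSs are {\em neighbors} if some MU senses both in the same slot. In a {\em round}, each small-BS may send an arbitrary message to each neighbor. This is the LOCAL model of \cite{kmw}.
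\item Algorithms may use private or shared randomness. Capacities must always be respected, and utility is measured in expectation. Running time counts arithmetic operations.
\end{itemize}

\subsection{Problem Formulation}

Small-BS $f$ selects a set $\mathcal L_f$ of at most $C_f$ contents from the library $\mathcal L$, where $C_f$ is a positive integer. In slot $\tau$, MU $i$ senses a set $\mathcal F_i^\tau$ of at most $F$ small-BSs. Its normalized cost for content $l$ is $c_{i,l}\ge0$.

A {\em demand} is a triple $d=(i,\tau,l)$ with $c_{i,l}>0$. It has weight $w_d=c_{i,l}$, content $l(d)=l$ and small-BS set $S_d=\mathcal F_i^\tau$. It is {\em served} if $l(d)\in\mathcal L_f$ for some $f\in S_d$. The caching utility of \cite{guan} is
\[
\mathcal U=\sum_{d\text{ served}}w_d ,
\]
and $\mathcal U^*$ is its maximum. The ratio of an algorithm is the supremum of $\mathcal U^*/\mathbb E[\mathcal U]$ over all instances with bound $F$ and $\mathcal U^*>0$. The infimum of this ratio over $r$-round algorithms is $\rho(F,r)$. Throughout,
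\[
k=r+1,\qquad K=F^{1/(2k)},\qquad R=\frac{K}{2\sqrt k}.
\]

The fractional caches of $f$ form the polytope
\[
P_f=\Big\{x\in[0,1]^{\mathcal L}:\ \sum_l x_l\le C_f\Big\}.
\]
For a family $x=(x_f)$ of fractional caches, we write $x_{f,d}=x_{f,l(d)}$ and $x(d)=\sum_{f\in S_d}x_{f,d}$.

\section{Distributed Solution\label{sec:solution}}

\subsection{The QuotaCacher Algorithm}

{\em QuotaCacher} performs $k$ steps, with one round between consecutive steps. At step $t$, a demand $d$ has a {\em discount} $\theta_d^t\in[0,1]$ and gives each $f\in S_d$ a {\em share} $p_{f,d}^t$. Small-BS $f$ is credited for $d$ only up to the {\em quota} $Bp_{f,d}^t$, where $B$ is a parameter. It finds a maximizer $z_f^t$ of the sub-problem
\begin{equation}\label{eq:sub}
\Phi_f^t=\max_{z\in P_f}\sum_{d:\,f\in S_d}\theta_d^t\,w_d\min\big(z_{l(d)},\,Bp_{f,d}^t\big).
\end{equation}
Without quotas and discounts, this is the sub-problem of {\em MobiCacher}. Let $\Phi_{f,l}^t$ be the part of the sum at $z_f^t$ that comes from demands for content $l$.

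The small-BS also forms a {\em bid} $x_f^t\in P_f$, and the shares move toward the proportions of the bids:
\begin{equation}\label{eq:share}
p_{f,d}^{t+1}=(1-\eta)\,p_{f,d}^t+\eta\,\frac{x_{f,d}^t}{x^t(d)} .
\end{equation}
Here and below $0/0=0$. The shares start at $1/F$, so they stay positive and $\sum_{f\in S_d}p_{f,d}^t\le1$. Put
\begin{align*}
s_d^t&=\min\big(B,z^t(d)\big),\\
y^t&=\frac1k\sum_{u=1}^t\big(\eps z^u+(1-\eps)x^u\big),\qquad y=y^k,
\end{align*}
where $\eps\in(0,1/2]$. There are two modes.

The {\em short mode}, meant for few rounds, uses $B=k/\eps^2$, $\eta=1-\eps$, and
\[
x_{f,l}^t=\min\Big(1,\frac{C_f\Phi_{f,l}^t}{\Phi_f^t}\Big),\qquad
\theta_d^{t+1}=\begin{cases}1,&y^t(d)<\eps,\\0,&\text{otherwise.}\end{cases}
\]

The {\em long mode} uses $B=\eps^2k$, $\eta=\eps$ and $x^t=z^t$. Its discount $\theta_d^{t+1}$ is the point of $[0,1]$ closest to $\theta_d^t-(\eps/B)(s_d^t-1)$.

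\begin{algorithm}[t]
\caption{{\em QuotaCacher} at small-BS $f$\label{algo}}
\begin{algorithmic}[1]
\STATE $p_{f,d}^1\leftarrow1/F$ and $\theta_d^1\leftarrow1$ for all $d$ with $f\in S_d$
\FOR{$t=1,\dots,k$}
\STATE solve (\ref{eq:sub}) for $z_f^t$ and form the bid $x_f^t$
\IF{$t<k$}
\STATE exchange $z_f^t$ and $x_f^t$ with the neighbors
\STATE compute $p_{f,d}^{t+1}$ and $\theta_d^{t+1}$
\ENDIF
\ENDFOR
\RETURN a random set $\mathcal L_f$ with marginals $y_f$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} lists the procedure. The values $p^{k+1}$ and $\theta^{k+1}$ appear only in the analysis. A message has $2|\mathcal L|$ numbers. The objective in (\ref{eq:sub}) is a sum of concave piecewise linear functions of single coordinates, so it is maximized by taking the linear pieces in order of decreasing slope. A small-BS with $N$ demands therefore spends $O(N(F+\log N))$ operations per step.

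For the last line, note that $y_f\in P_f$. Lay half-open intervals of lengths $y_{f,l}$ end to end in $[0,C_f)$. Draw $u$ uniformly from $[0,1)$, independently at each small-BS, and cache the contents whose intervals meet $u+\mathbb Z$. At most $C_f$ contents are chosen, and $d$ is served with probability
\[
\pi_d=1-\prod_{f\in S_d}(1-y_{f,d})\ge1-\Big(1-\frac{y(d)}F\Big)^F .
\]
The right side is concave and increasing in $y(d)$, and it is at least $1-e^{-y(d)}$. Hence
\begin{equation}\label{eq:round}
\pi_d\ge\alpha_F\min(1,y(d)),\qquad \pi_d\ge\frac{y(d)}{1+y(d)} .
\end{equation}
We write $U=\sum_dw_d\pi_d$ for the expected utility.

For the analysis, fix an optimal placement $\{\mathcal L_f^*\}$ and let $\mathcal D^*$ be the set of demands it serves. Assign each $d\in\mathcal D^*$ to one $f(d)\in S_d$ with $l(d)\in\mathcal L_{f(d)}^*$, and abbreviate $p_d^t=p_{f(d),d}^t$. Call $d\in\mathcal D^*$ {\em slack} at step $t$ if $z_{f(d),d}^t<Bp_d^t$.

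\begin{lemma}\label{lem:slack}
In either mode and at every step $t$,
\[
\sum_{d\text{ slack at }t}\theta_d^tw_d\ \le\ \sum_f\Phi_f^t\ \le\ \sum_d\theta_d^tw_ds_d^t .
\]
\end{lemma}

\begin{proof}
Evaluate (\ref{eq:sub}) at $(1-\lambda)z_f^t+\lambda\mathbf 1_{\mathcal L_f^*}\in P_f$. Every term keeps at least a fraction $1-\lambda$ of its value. If $\lambda>0$ is small, each slack demand assigned to $f$ stays below its quota and contributes a further $\lambda\theta_d^tw_d$. By optimality, these further contributions total at most $\lambda\Phi_f^t$. Summing over $f$ gives the first inequality. The second holds because $\sum_{f\in S_d}\min(z_{f,d}^t,Bp_{f,d}^t)\le s_d^t$.
\end{proof}

\subsection{Approximation Ratio with Few Rounds}

The idea is that whenever the algorithm earns little, the shares $p_d^t$ of the optimal placement grow quickly. In total, however, they can grow only by a factor $F$.

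\begin{theorem}\label{thm:short}
Let $F\ge2$, $r\ge0$, $\eps\in(0,1/2]$ and $\Lambda=1+\ln(K/\sqrt\eps)$. In short mode with $r$ rounds, {\em QuotaCacher} has ratio at most
\[
(1+7\eps)R+3\Lambda/\eps^2 .
\]
\end{theorem}

\begin{proof}
{\em Step 1: what the algorithm earns.}
Call a demand {\em light} if $y(d)<\eps$, and {\em heavy} otherwise. A light demand has discount $1$ at all steps. Define $\kappa_d=\frac1B\sum_{t=1}^k\theta_d^ts_d^t$ and
\[
X=\sum_{d\text{ light}}w_d\,y(d),\qquad Z=\sum_dw_d\kappa_d .
\]
Since $B=k/\eps^2$, we have $\frac1B\sum_{u\le t}z^u(d)\le\eps y^t(d)$ for every $t$. In particular $\kappa_d\le\eps y(d)$. If $t$ is the last step with $\theta_d^t=1$, then $y^{t-1}(d)<\eps$ and $s_d^t\le B$, so also $\kappa_d\le\eps^2+1$.

For a light demand, (\ref{eq:round}) gives
\[
y(d)+\kappa_d\le(1+\eps)y(d)\le(1+\eps)^2\pi_d .
\]
For a heavy demand, (\ref{eq:round}) and $y(d)\ge\kappa_d/\eps$ give
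\[
\pi_d\ge\frac{\kappa_d}{\eps+\kappa_d}\ge\frac{\kappa_d}{(1+\eps)^2}.
\]
Therefore
\begin{equation}\label{eq:earn}
X+Z\le(1+\eps)^2U .
\end{equation}
Let $W$ be the weight of the light demands in $\mathcal D^*$. Heavy demands have $\pi_d\ge\eps/(1+\eps)$, so
\begin{equation}\label{eq:heavy}
\mathcal U^*\le W+(1+1/\eps)U .
\end{equation}

{\em Step 2: bad pairs.}
A {\em pair} $(d,t)$ consists of a light demand $d\in\mathcal D^*$ and a step $t$, and it has weight $w_d$. The pairs weigh $kW$ in total. By the definition of $y$,
\begin{equation}\label{eq:load}
\sum_{\text{pairs}}w_d\,x^t(d)\le\frac{kX}{1-\eps}.
\end{equation}
A pair is {\em bad} if $d$ is slack at $t$ or $x_{f(d),d}^t=1$, and {\em good} otherwise. By Lemma~\ref{lem:slack} and (\ref{eq:load}), the bad pairs weigh at most
\begin{equation}\label{eq:bad}
BZ+\frac{kX}{1-\eps}\le\frac{k(X+Z)}{\eps^2}.
\end{equation}

{\em Step 3: shares grow at good pairs.}
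Fix $t$, $f$ and $l\in\mathcal L_f^*$, and consider the good pairs $(d,t)$ with $f(d)=f$ and $l(d)=l$. Each contributes $Bw_dp_d^t>0$ to $\Phi_{f,l}^t$. If there is such a pair, then $x_{f,l}^t=C_f\Phi_{f,l}^t/\Phi_f^t>0$. The sum of $w_dp_d^t/x_{f,l}^t$ over these pairs is thus at most $\Phi_f^t/(BC_f)$. There are at most $C_f$ choices of $l$, so Lemma~\ref{lem:slack} gives
\begin{equation}\label{eq:bid}
\sum_{\text{good}}w_d\,\frac{p_d^t}{x_{f(d),d}^t}\le\frac1B\sum_{t,f}\Phi_f^t\le Z .
\end{equation}
Put $g_d^t=p_d^t/p_d^{t+1}$. By (\ref{eq:share}), every pair has $g_d^t\le1/\eps$, and every good pair has
\[
g_d^t\le\frac{x^t(d)}{1-\eps}\cdot\frac{p_d^t}{x_{f(d),d}^t}.
\]
The Cauchy--Schwarz inequality, with (\ref{eq:load}) and (\ref{eq:bid}), yields
\begin{equation}\label{eq:cs}
\sum_{\text{good}}w_d\sqrt{g_d^t}\le\frac{\sqrt{kXZ}}{1-\eps}\le\frac{\sqrt k\,(X+Z)}{2(1-\eps)} .
\end{equation}

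{\em Step 4: total growth is limited.}
We have $\prod_tg_d^t=p_d^1/p_d^{k+1}\ge1/F=K^{-2k}$. Hence the numbers $\beta_d^t=1+\ln\big(K\sqrt{g_d^t}\big)$ satisfy $\sum_t\beta_d^t\ge k$. Every pair has $\beta_d^t\le\Lambda$ and $\beta_d^t\le K\sqrt{g_d^t}$. We use the first bound on bad pairs and the second on good pairs. By (\ref{eq:bad}) and (\ref{eq:cs}),
\[
kW\le\sum_{\text{pairs}}w_d\beta_d^t\le k(X+Z)\Big(\frac\Lambda{\eps^2}+\frac R{1-\eps}\Big).
\]
With (\ref{eq:earn}) and (\ref{eq:heavy}), this becomes
\[
\mathcal U^*\le\Big(\frac{(1+\eps)^2}{1-\eps}R+\frac{(1+\eps)^2\Lambda+\eps+\eps^2}{\eps^2}\Big)U .
\]
For $\eps\le1/2$ we have $(1+\eps)^2\le(1-\eps)(1+7\eps)$. Since $\Lambda\ge1$, we also have $(1+\eps)^2\Lambda+\eps+\eps^2\le3\Lambda$.
\end{proof}

\subsection{Approximation Ratio with More Rounds}

The long mode rests on a regret bound for the discounts.

\begin{lemma}\label{lem:regret}
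In long mode with $B\ge1$, every demand satisfies
\[
\sum_{t=1}^k\big(\theta_d^ts_d^t+1-\theta_d^t\big)\le(1+2\eps)\,k\min(1,y(d)).
\]
\end{lemma}

\begin{proof}
Drop the index $d$ and put $\mu=\eps/B$. Because $\theta^{t+1}$ is a projection onto $[0,1]$, every $\theta\in[0,1]$ satisfies
\begin{align*}
\mu(s^t-1)(\theta^{t+1}-\theta)&\le(\theta^t-\theta^{t+1})(\theta^{t+1}-\theta)\\
&\le\tfrac12\big[(\theta^t-\theta)^2-(\theta^{t+1}-\theta)^2\big].
\end{align*}
Let $\Delta$ be the sum of all decreases of the discount. The increases sum to at most $\Delta$, since $\theta^1=1$. As $-1\le s^t-1\le B-1$, we get $\sum_t(\theta^t-\theta^{t+1})(s^t-1)\le B\Delta$. Hence
\[
\sum_t(\theta^t-\theta)(s^t-1)\le\frac{(1-\theta)^2}{2\mu}+B\Delta .
\]
The sum in the lemma equals $k+\sum_t\theta^t(s^t-1)$. Taking $\theta=1$ and using $\Delta\le\mu\sum_ts^t$ bounds it by $(1+\eps)\sum_ts^t\le(1+\eps)k\,y(d)$.

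Each increase is at most $\mu$, so also $\Delta\le1+\mu k$. Taking $\theta=0$ then bounds the sum by $k+B/(2\eps)+B+\eps k\le(1+2\eps)k$.
\end{proof}

\begin{theorem}\label{thm:long}
Let $F\ge2$, $\eps\in(0,1/2]$ and $k=r+1\ge2\eps^{-4}$. In long mode with $r$ rounds, {\em QuotaCacher} achieves
\[
U\ge\alpha_F(1-\gamma-5\eps)\,\mathcal U^*,\quad\text{where }\gamma=\frac{\ln F}{k\ln(1+\eps^4k)} .
\]
\end{theorem}

\begin{proof}
Fix $d\in\mathcal D^*$. Call step $t$ a {\em growth step} for $d$ if $d$ is not slack at $t$ and $z^t(d)\le1/\eps$. By (\ref{eq:share}), a growth step multiplies $p_d^t$ by at least
\[
1-\eps+\eps^2B\ge(1-\eps)(1+\eps^4k).
\]
Any other step multiplies it by at least $1-\eps$. We have $p_d^{k+1}/p_d^1\le F$, $1-\eps\ge e^{-2\eps}$ and $\ln(1+\eps^4k)\ge1$. So $d$ has at most $(\gamma+2\eps)k$ growth steps.

If $z^t(d)>1/\eps$, then $\eps s_d^t\ge1$, because $B\ge1/\eps$. Every step that is not a growth step therefore satisfies
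\[
1\le(1-\theta_d^t)+\theta_d^t\,\mathbf 1[d\text{ slack at }t]+\eps\theta_d^ts_d^t .
\]
Sum this with weights $w_d$ over $d\in\mathcal D^*$ and these steps. Lemmas~\ref{lem:slack} and~\ref{lem:regret}, followed by (\ref{eq:round}), give
\begin{align*}
(1-\gamma-2\eps)k\,\mathcal U^*
&\le\sum_{d,t}w_d\big(1-\theta_d^t+(1+\eps)\theta_d^ts_d^t\big)\\
&\le(1+\eps)(1+2\eps)\,kU/\alpha_F .
\end{align*}
The claim is trivial if $\gamma+2\eps\ge1$. Otherwise it follows from $1/((1+\eps)(1+2\eps))\ge1-3\eps$.
\end{proof}

\section{Performance Limits\label{sec:limits}}

We now compare {\em QuotaCacher} with every other $r$-round algorithm. In the network built below, each ordinary small-BS has one valuable choice, which it cannot tell from many poor ones.

\subsection{A Hard Network}

Assume $R>1$, and put
\[
a=\lfloor K\sqrt k\rfloor\ge2k,\qquad b=\lceil K/\sqrt k\rceil\ge3 .
\]
Let $A_1=D_1=1$, and for $1\le j\le k$ define
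\begin{gather*}
q_j=a(b-1)-\max(j-2,0),\\
A_{j+1}=q_jD_j,\qquad D_{j+1}=A_{j+1}-A_j .
\end{gather*}
Since $q_j\ge4$, induction gives $A_j/2\le D_j\le A_j$. All these numbers are therefore positive integers. Moreover $A_j=D_1+\dots+D_j$ and
\[
A_k\le A_{k+1}\le\big(a(b-1)\big)^k\le K^{2k}=F .
\]

A {\em lift} with $n$ sheets of a multigraph replaces each vertex by $n$ copies, and each edge by a perfect matching between the copies of its ends. Every finite loopless multigraph has lifts of arbitrarily large girth. To see this, index the copies by binary vectors with one coordinate per edge, and let each edge flip its own coordinate. A cycle of this lift projects to a closed non-backtracking walk that uses every edge an even number of times. The girth thus at least doubles, and we can repeat.

{\em The graph of one content.}
We build a bipartite graph $H$. One side consists of {\em options}, in classes $V_0,\dots,V_k$. The other consists of demands, in classes $E_0,\dots,E_k$. The class sizes are
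\begin{gather*}
|V_0|=n,\quad |V_1|=(b-1)n,\quad |V_j|=bD_jn\ \ (j\ge2),\\
|E_0|=abn,\qquad |E_j|=bn\ \ (j\ge1).
\end{gather*}
Table~\ref{tab:deg} gives the degrees between classes. There are no other edges.

\begin{table}[h]
\centering
\caption{Degrees between the classes of $H$\label{tab:deg}}
\begin{tabular}{l|cc}
Classes & Per option & Per demand\\\hline
$V_0,\ E_0$ & $ab$ & $A_1$\\
$V_1,\ E_1$ & $ab$ & $A_2$\\
$V_j,\ E_j$ \ ($j\ge2$) & $q_j$ & $A_{j+1}$\\
$V_j,\ E_0$ \ ($j\ge2$) & $a$ & $D_j$\\
$V_j,\ E_i$ \ ($1\le i\le j-2$) & $1$ & $D_j$
\end{tabular}
\end{table}

In each row, the two sides count the same number of edges. A multigraph with these degrees therefore exists for $n=1$. Lifting it gives a graph $H$ of girth greater than $8k$, and disjoint copies make $n$ as large as we wish.

Every option has $ab$ neighbors. A demand in $E_i$ with $i<k$ has
\[
A_{i+1}+D_{i+2}+\dots+D_k=A_k
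\]
neighbors, and a demand in $E_k$ has $A_{k+1}$. Finally, we attach new options of degree one, called {\em fillers}, until every demand has exactly $F$ neighbors.

{\em The network.}
Split the non-filler options of $H$ into $n$ groups, each with $|V_j|/n$ members of $V_j$ for every $j$. Put all fillers into one further group. Form a multigraph with one central vertex and one vertex per group, in which each option is an edge from the center to its group. Let $M$ be a lift of this multigraph with girth greater than $8k$, and let $m$ be its number of sheets.

Each copy of the center is a content. It receives its own copy of $H$, whose options are identified with the edges of $M$ at that vertex. Each copy of a group is a small-BS of capacity one, which {\em owns} its incident options. This gives $nm$ {\em ordinary} small-BSs and $m$ small-BSs that own only fillers.

There is one time slot. For each demand vertex in the copy of $H$ for content $l$, create an MU with cost $1$ for $l$ and cost $0$ for the other contents. It senses the owners of the $F$ adjacent options. A small-BS owns at most one option per content, and caching that content serves exactly the demands adjacent to the option.

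\subsection{What a Small-BS Can See}

Give the small-BSs, the MUs and the contents their identifiers by independent uniform permutations.

\begin{lemma}\label{lem:view}
Under any $r$-round algorithm, an ordinary small-BS $f$ selects each of its $b$ options in $V_0\cup V_1$ with the same probability.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the union of the copies of $H$, with every small-BS joined to its options. Consider the non-backtracking walks from $f$ that meet at most $k$ demands and continue for at most two edges after the $k$th. They form a tree $\mathcal V$ of depth at most $4k$. With its identifiers, $\mathcal V$ determines the inputs of all small-BSs within $r$ hops of $f$. Once the random bits are fixed, it thus determines the output of $f$.

A path in $\mathcal V$ is a non-backtracking walk in $\Gamma$ of length at most $8k$. By the girth of $H$, each nontrivial portion inside one copy of $H$ has distinct ends. Contracting the copies of $H$ therefore gives a non-backtracking walk in $M$, which has distinct ends unless it is trivial. It follows that distinct nodes of $\mathcal V$ are distinct objects. It also follows that two options in $\mathcal V$ belong to the same content exactly when the path between them avoids all small-BSs.

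For $0\le h\le r$, define the {\em $h$-label} of a vertex in $V_j$ or $E_j$ to be $\max(j,k-h)$. The $h$-label of a filler is the $h$-label of its demand, marked as a filler. An $h$-label determines the $(h-1)$-label. We need three further facts.

\begin{enumerate}
\item The $h$-label of an option determines the multiset of $h$-labels of its demands. This is clear for a filler and for a label above $k-h$, which reveals the class. Otherwise, all $ab$ demands have label $k-h$.
\item For $h\ge1$, the $h$-label of a demand determines the multiset of $(h-1)$-labels of its options. Only the label $k-h$ needs checking. Such a demand has $D_j$ neighbors in $V_j$ for each $j$ with $k-h+2\le j\le k$. It has $A_k$ non-filler neighbors in total, the rest of which have $(h-1)$-label $k-h+1$. It has $F-A_k$ fillers.
\item The $h$-label of an option determines the multiset of $h$-labels of its owner's other options. Indeed, all ordinary small-BSs have the same composition, and so do all owners of fillers.
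\end{enumerate}

Let $\mathcal B_h(v,d)$ be the subtree rooted at a demand $d$ entered from an option $v$, when $h$ further demands are allowed. We claim that its isomorphism type depends only on the $h$-labels of $v$ and $d$. For $h=0$, it always consists of $d$, its $F-1$ other options and their owners.

For $h\ge1$, fact 2 gives the $(h-1)$-labels of the options $v'\ne v$ of $d$. For each $v'$, fact 1 gives the $(h-1)$-labels of its demands other than $d$. Facts 3 and 1 give those of its owner's other options and of their demands. The subtrees at all these demands have the form $\mathcal B_{h-1}$, so the claim follows by induction.

For $h=r=k-1$, all vertices of $V_0,V_1,E_0,E_1$ have label $1$. Any two options of $f$ in $V_0\cup V_1$ therefore carry isomorphic subtrees, and an automorphism of $\mathcal V$ exchanges them. This automorphism permutes the small-BSs, MUs and contents that occur in $\mathcal V$. Applying it to the identifiers preserves their distribution and the data seen by $f$, but exchanges the names of the two contents. The two options are thus selected equally often.
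\end{proof}

\subsection{Optimality of QuotaCacher}

\begin{theorem}\label{thm:lower}
For all $F\ge2$ and $r\ge0$, we have $\rho(F,r)\ge R-1/(2k)$.
\end{theorem}

\begin{proof}
The claim is trivial for $R\le1$. Otherwise take the network above. Selecting all options of class $V_0$ gives $\mathcal U^*\ge abnm$.

Now run any $r$-round algorithm. The classes $E_1,\dots,E_k$ contain $kbnm$ demands over all contents. Among demands of class $E_0$, an option in $V_0$ serves $ab$, an option in $V_1$ serves none, and an option in $V_j$ with $j\ge2$ serves $a$. By Lemma~\ref{lem:view}, an ordinary small-BS serves at most $a$ of them in expectation. An owner of fillers serves at most one. For some assignment of identifiers, then,
\[
\mathbb E[\mathcal U]\le(kb+a)nm+m .
\]
Let $n$ grow. Since $a>K\sqrt k-1$ and $b\ge K/\sqrt k$,
\[
\rho(F,r)\ge\frac1{k/a+1/b}\ge\frac{K\sqrt k-1}{2k}=R-\frac1{2k}.\qedhere
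\]
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
For all $F\ge2$ and $r\ge0$,
\[
R-\frac1{2k}\le\rho(F,r)\le R+O\big((1+R^{2/3})\ln(2K)\big),
\]
with an absolute implied constant. Moreover:
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1)$. As $F\to\infty$, uniformly for $r+1\le(1-\delta)\ln F/\ln\ln F$,
\[
\rho(F,r)=(1+o(1))\frac{F^{1/(2r+2)}}{2\sqrt{r+1}}\longrightarrow\infty .
\]
\item[(b)] Fix $c>1$. As $F\to\infty$ with $r+1\ge c\ln F/\ln\ln F$,
\[
\rho(F,r)\le\frac{c}{c-1}\cdot\frac e{e-1}+o(1).
\]
\item[(c)] Let $\eps\in(0,1/6)$ and $F'=\max(F,16)$. If
\[
r+1\ge\max\Big(\eps^{-5},\ \frac{10\ln F'}{\eps\ln\ln F'}\Big),
\]
then expected utility at least $(1-6\eps)\alpha_F\,\mathcal U^*$ is achievable.
\end{enumerate}
All upper bounds are attained by {\em QuotaCacher}.
\end{theorem}

\begin{proof}
The two-sided bound follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:short} with $\eps=\min(1/2,R^{-1/3})$. Here $\Lambda=O(\ln(2K))$, because $R\le K$.

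In case (a), $K^2\ge(\ln F)^{1/(1-\delta)}$. For large $F$ this gives $k\le\ln F\le K^{2-2\delta}$, and hence $R\ge K^\delta/2$. Since $K\to\infty$, we have $R\to\infty$, and both error terms are $o(R)$.

In case (b), apply Theorem~\ref{thm:long} with a fixed $\eps$. Then $\ln(1+\eps^4k)\ge(1-o(1))\ln\ln F$, so $\gamma\le1/c+o(1)$. Now let $\eps\to0$.

In case (c), $k\ge2\eps^{-4}$ and $\eps^4k\ge k^{1/5}$. Also $k\ge\sqrt{\ln F'}$. Thus
\[
\gamma\le\frac{5\ln F'}{k\ln k}\le\frac{10\ln F'}{k\ln\ln F'}\le\eps ,
\]
and Theorem~\ref{thm:long} applies.
\end{proof}

\section{Summary and Future Work\label{sec:summary}}

With randomization and a fixed number $r$ of rounds between neighbors, the ratio $F$ of {\em MobiCacher} can be replaced by $(1+o(1))F^{1/(2r+2)}/(2\sqrt{r+1})$ as $F\to\infty$, and no $r$-round algorithm does better. The best ratio changes from unbounded to bounded at $\ln F/\ln\ln F$ rounds. For fixed $\eps$, the same order of rounds recovers a $1-\eps$ fraction of the pipage guarantee.

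We have not determined the limiting ratio at $c\ln F/\ln\ln F$ rounds for $c>1$, or the exact ratios for small $F$. Our hard networks are also very large and have no geometric structure. It would be useful to know how many rounds are needed for cells in the plane, and to test {\em QuotaCacher} on measured mobility traces.

\begin{thebibliography}{99}
\bibitem{guan} Y.~Guan, Y.~Xiao, H.~Feng, C.-C.~Shen, and L.~J.~Cimini, Jr., ``MobiCacher: Mobility-aware content caching in small-cell networks,'' arXiv:1407.1307, 2014.
\bibitem{femto} K.~Shanmugam, N.~Golrezaei, A.~G.~Dimakis, A.~F.~Molisch, and G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' {\em IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{pipage} A.~A.~Ageev and M.~I.~Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' {\em J. Comb. Optim.}, vol.~8, 2004.
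\bibitem{avra} K.~Avrachenkov, J.~Goseling, and B.~Serbetci, ``A low-complexity approach to distributed cooperative caching with geographic constraints,'' arXiv:1704.04465, 2017.
\bibitem{robey} A.~Robey, A.~Adibi, B.~Schlotfeldt, G.~J.~Pappas, and H.~Hassani, ``Optimal algorithms for submodular maximization with distributed constraints,'' arXiv:1909.13676, 2019.
\bibitem{kmw} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer, ``Local computation: Lower and upper bounds,'' {\em J. ACM}, vol.~63, no.~2, 2016.
\bibitem{bcs} R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman, ``A distributed $(2+\eps)$-approximation for vertex cover in $O(\log\Delta/\eps\log\log\Delta)$ rounds,'' {\em J. ACM}, vol.~64, no.~3, 2017.
\bibitem{bcgs} R.~Bar-Yehuda, K.~Censor-Hillel, M.~Ghaffari, and G.~Schwartzman, ``Distributed approximation of maximum independent set and maximum matching,'' in {\em Proc. PODC}, 2017.
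\bibitem{low} Q.~Li, M.~Ouyang, and Y.~Wang, ``A simple distributed algorithm for sparse fractional covering and packing problems,'' arXiv:2409.16168, 2024.
\bibitem{ak} S.~Assadi and S.~Khanna, ``Tight bounds on the round complexity of the distributed maximum coverage problem,'' in {\em Proc. SODA}, 2018.
\bibitem{cover} T.~M.~Cover, ``An algorithm for maximizing expected log investment return,'' {\em IEEE Trans. Inf. Theory}, vol.~30, no.~2, 1984.
\bibitem{wz} F.~Wu and L.~Zhang, ``Proportional response dynamics leads to market equilibrium,'' in {\em Proc. STOC}, 2007.
\bibitem{azm} S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni, ``Proportional allocation: Simple, distributed, and diverse matching with high entropy,'' in {\em Proc. ICML}, 2018.
\bibitem{winnow} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' {\em Machine Learning}, vol.~2, 1988.
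\bibitem{ogd} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in {\em Proc. ICML}, 2003.
\bibitem{bg} B.~B{\l}aszczyszyn and A.~Giovanidis, ``Optimal geographic caching in cellular networks,'' in {\em Proc. IEEE ICC}, 2015.
\end{thebibliography}

\end{document}
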